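\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\suc}{\mathrm{succ}}

\title{Levenshtein's Sequence Reconstruction Problem and the Number of Decoder Calls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Levenshtein's sequence reconstruction problem models information retrieval from DNA storage. A word of a $q$-ary $e$-error-correcting code of length $n$ has to be recovered from $N$ distinct copies, each with at most $t=e+\ell$ substitution errors. The algorithm of Junnila, Laihonen and Lehtil\"a does this for an arbitrary code with up to $q^{t(e+2)}$ calls to a decoder correcting $e$ errors. We determine how far this number can be reduced when that decoder is the only access to the code. Fix $q$ and $\delta>0$, and let $t\le(1-1/q-\delta)n$. With Levenshtein's number of channels, a randomized algorithm needs only a bounded number of calls if $q=2$. For every $q\geq3$, the optimal number is $\exp(\Theta(\min\{\ell^2/e,\ e/\ln^2(n/\ell)\}))$, up to constant factors. It is therefore exponential in $n$ when $e$ and $\ell$ are linear in $n$. In that regime we also find the exact exponent of the number of channels at which the number of calls drops from exponential to one. It exceeds Levenshtein's exponent if and only if $q\geq3$. Finally, for long words, $q$ calls suffice deterministically, and this is optimal for $q\geq5$.
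\end{abstract}

\section{Introduction}\label{SecIntro}

In the \emph{sequence reconstruction problem} of Levenshtein \cite{Lev}, a word $\bx$ of a $q$-ary code $C$ of length $n$ is sent over $N$ channels. Each channel changes at most $t$ symbols, and the $N$ output words, which are distinct, form a set $Y$. If $N$ is large enough, then $Y$ determines $\bx$ even though $t$ exceeds the number $e$ of errors that $C$ corrects. To actually find $\bx$, a method meant for arbitrary codes needs some access to $C$, and it is usually given a decoder which corrects $e$ errors. We ask how many times this decoder must be called.

As a small example, take $q=5$, $n=3$, $e=1$ and $t=2$. Then $25$ output words always determine $\bx$. Suppose that we receive the $25$ words ending in $0$. Any of them could have been transmitted, and only the code can tell which. Whichever four words we pass to the decoder, some candidate differs from all four in both of the first two coordinates, so the decoder may fail four times. On the other hand, one of the five words $000,110,\dots,440$ is certain to be decoded to $\bx$.

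Reconstruction algorithms for substitution errors have been given in \cite{Lev,YB}, for arbitrary binary codes by Abu-Sini and Yaakobi \cite{ASY}, and for arbitrary codes with $q\geq3$ by Junnila, Laihonen and Lehtil\"a \cite{JLL}. Larger alphabets, especially $q=4$, are the natural ones in DNA storage. Algorithm~1 of \cite{JLL} takes a majority vote with a threshold and calls the decoder on every way of filling the undecided coordinates. For large $n$ it makes at most $q^{t(e+2)}$ calls, and its running time has optimal order when $q$ and $t$ are constants. Singhvi, Con, Kiah and Yaakobi \cite{SCKY} pointed out the cost of this factor for growing parameters, and avoided it for Reed--Solomon codes, in a range of radii, by soft-decision decoding. Recent algorithms for binary codes use the distances between the output words \cite{WYZ}. The idea of running a simple decoder on several test words goes back to Forney \cite{Forney} and Chase \cite{Chase}. We know of no earlier lower bound on the number of calls in sequence reconstruction.

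We use the following notation. The alphabet is $\Z_q$ with $q\geq2$, and $\theta=1-1/q$. The Hamming distance is $d(\bx,\by)$, the weight is $w(\bx)$, and the set of nonzero coordinates is $\supp(\bx)$. The ball $B_j(\bx)$ of radius $j$ in $\Z_q^n$ has $V_q(n,j)=\sum_{i=0}^j\binom ni(q-1)^i$ words, and $V_q(n,j)=0$ for $j<0$. A code is \emph{$e$-error-correcting} if distinct codewords are at distance at least $2e+1$. Throughout,
$$e\geq1,\qquad \ell\geq1,\qquad t=e+\ell,\qquad n\geq2e+1.$$
The letter $e$ never denotes the base of the natural logarithm. The set of words consistent with the output is
$$F(Y)=\bigcap_{\by\in Y}B_t(\by).$$

Levenshtein's number of channels $N_{t,e}$ is one more than the size of the intersection of two balls of radius $t$ whose centres are at distance $2e+1$. Sorting the words of the intersection by their symbols in the $2e+1$ coordinates where the centres differ gives
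\begin{equation}\label{eqLev}
N_{t,e}=1+\sum_{\bs\in\Z_q^{2e+1}}V_q(n-2e-1,t-f(\bs)),\qquad f(\bs)=\max\{d(\bs,0\cdots0),d(\bs,1\cdots1)\}.
\end{equation}

\begin{theorem}[\cite{Lev}]\label{ThmLev}
If $|Y|\geq N_{t,e}$, then any two words of $F(Y)$ are at distance at most $2e$.
\end{theorem}

Let us now define the problem precisely. A \emph{decoder} for $C$ returns $\bc$ on input $\bu$ whenever $\bc\in C$ and $d(\bu,\bc)\le e$. On other inputs it may report a failure or return any codeword. An \emph{algorithm} is given $q,n,t,e$ and $Y$, and learns about $C$ only by calling the decoder. The calls may be adaptive, and other computation is free. The algorithm \emph{succeeds} if some call returns $\bx$. If $|Y|\geq N_{t,e}$, it then recognizes $\bx$ as the only returned codeword in $F(Y)$. Allowing it to name $\bx$ without the decoder's confirmation would save at most one call.

Let $K(N)$ be the least positive integer such that some randomized algorithm making at most that many calls succeeds with probability at least $1/2$. This is required for every $e$-error-correcting code $C$, every decoder, every $\bx\in C$ and every $Y\subseteq B_t(\bx)$ with $|Y|\geq N$. Let $K_{\det}(N)$ be the same quantity for deterministic algorithms. If $F(Y)$ is covered by $k$ balls of radius $e$, then $k$ calls suffice for $Y$. Likewise, $\lceil1/\pi\rceil$ calls suffice if, from $Y$ alone, we can draw a random word which lies in $B_e(\bx)$ with probability at least $\pi$ for each $\bx\in F(Y)$.

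Except in Section~\ref{SecLong}, we fix $q$ and $\delta>0$ and assume that
\begin{equation}\label{eqRange}
t\le(\theta-\delta)n.
\end{equation}
Constants, including those in $O$, $\Omega$ and $\Theta$, depend only on $q$ and $\delta$ unless stated otherwise. We put
$$\Lambda=\min\left\{\frac{\ell^2}{e},\ \frac{e}{\ln^2(n/\ell)}\right\}.$$
Our main result, Theorem~\ref{ThmMain}, states that under \eqref{eqRange} there are positive constants $c_1,c_2$ such that
$$c_1\exp(c_1\Lambda)\le K(N_{t,e})\le c_2\exp(c_2\Lambda)\quad\text{if }q\geq3,\qquad\qquad K(N_{t,e})\le c_2\quad\text{if }q=2.$$
The reason for the difference is roughly this. Levenshtein's number is governed by two candidates at distance $2e+1$, which have about $4^e$ midpoints. The decoder, however, is already defeated by a little more than $e/\theta$ coordinates on which $Y$ carries no information, and these can be filled in about $q^{e/\theta}$ ways. We have $q^{1/\theta}=4$ for $q=2$ and $q^{1/\theta}>4$ for $q\geq3$.

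The paper is organized as follows. In Section~\ref{SecThresholds}, we introduce a second number of channels $N^*$ and compare it with $N_{t,e}$. In Section~\ref{SecLower}, we construct output sets with almost $N^*$ words which force many calls. In Section~\ref{SecSingle}, we show that one call is enough with $N^*$ channels. Section~\ref{SecLong} treats long words. There $q^{t(e+2)}$ is replaced by $q$, which is optimal for $q\geq5$, and the same method gives the exact list size for $q$-ary list-decodable codes. In Section~\ref{SecTight}, we prove the upper bounds of the main result. We conclude in Section~\ref{SecConclusion}.

\section{Two thresholds for the number of channels}\label{SecThresholds}

In this section, we define $N^*$ and compare it with Levenshtein's number. To a parameter $\rho\in(0,1)$ we attach the quantities
$$L=\ln\frac1\rho,\qquad A=1+(q-1)\rho,\qquad p=\frac{(q-1)\rho}{A},\qquad \kappa=L+\frac1\theta\ln\frac Aq .$$
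Since $\rho^\theta<A/q<1$, we have $0<\kappa<L$. We may specify $\rho$ by giving $p\in(0,\theta)$, because $\rho=p/((q-1)(1-p))$. In particular, $\rho\geq p/q$, and the condition $p\le\theta-\delta$ means that $\rho\le\rho_0$ for a constant $\rho_0<1$.

Let $\beta(m)$ be the largest point probability of the binomial distribution $\mathrm{Bin}(m,p)$. It is standard that $\beta(m)=\Theta((1+mp)^{-1/2})$ uniformly for $p\le\theta$, and that the largest probability is attained at $mp$ if $mp$ is an integer. As $\binom mi(q-1)^i=A^m\rho^{-i}\Pr[\mathrm{Bin}(m,p)=i]$, we have for integers $j$
\begin{align}
V_q(m,j)&\le A^m\rho^{-j}\min\{1,\beta(m)/(1-\rho)\},\label{eqVup}\\
V_q(m,j)&\geq A^m\rho^{-j}\beta(m)\qquad\text{if }j=mp.\label{eqVlow}
\end{align}

Define
\begin{equation}\label{eqNstar}
N^*=\min_{0<\rho<1}A^n\rho^{-t}\exp(-\kappa e)=\min_{0<\rho<1}q^{e/\theta}A^{n-e/\theta}\rho^{-\ell}.
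\end{equation}
Differentiation shows that the minimum is attained at $p^*=\ell/(n-e/\theta)$, and \eqref{eqRange} gives $p^*\le t/n\le\theta-\delta$. In terms of the $q$-ary entropy function $H_q$,
$$\log_qN^*=\frac e\theta+\left(n-\frac e\theta\right)H_q(p^*).$$

The following inequality is used for both the lower and the upper bounds.

\begin{lemma}\label{LemKappa}
For $2\le k\le q$, let
$$\kappa_k=\frac k{k-1}\ln\frac{A}{k\rho^{1-1/k}+(q-k)\rho}.$$
Then $\kappa_q=\kappa$. If $k<q$, then $\kappa_k-\kappa$ is a positive and decreasing function of $\rho\in(0,1)$.
\end{lemma}
\begin{proof}
With $s=\rho^{1/k}$ we have $\kappa_k=L+\frac k{k-1}\bigl(\ln A-\ln(k+(q-k)s)\bigr)$. Hence $\kappa_q=\kappa$, and $\kappa_k-\kappa$ vanishes at $\rho=1$. Moreover,
$$\rho\,\frac{d}{d\rho}(\kappa_k-\kappa)=\frac{q-k}{k-1}\left(\frac1{s^{-k}+q-1}-\frac1{k/s+q-k}\right).$$
For $k<q$ this is negative, since $s^{-k}-1>k(1/s-1)$ by Bernoulli's inequality.
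\end{proof}

Next we estimate $N_{t,e}$ in the manner of the Bhattacharyya bound.

\begin{lemma}\label{LemGap}
We have $N_{t,e}-1<N^*$. If $q\geq3$, then there is a constant $g>0$ such that
$$N_{t,e}=O\bigl(\sqrt{e/\ell}\;N^*\exp(-ge)\bigr).$$
\end{lemma}
\begin{proof}
Take $p=p^*$ and $n'=n-2e-1$. The maximum $f(\bs)$ in \eqref{eqLev} is at least the average of the two distances. Therefore,
$$\sum_{\bs}\rho^{f(\bs)}\le\bigl(2\sqrt\rho+(q-2)\rho\bigr)^{2e+1}=A^{2e+1}\exp\bigl(-\kappa_2(e+\tfrac12)\bigr).$$
Since $\kappa_2\geq\kappa>0$, it follows from \eqref{eqLev} and \eqref{eqVup} that
$$N_{t,e}-1<N^*\exp(-(\kappa_2-\kappa)e)\min\{1,\beta(n')/(1-\rho_0)\}.$$
This gives the first claim. If $q\geq3$, then by Lemma~\ref{LemKappa} the difference $\kappa_2-\kappa$ is at least its value $g>0$ at $\rho_0$. Furthermore, $\ell\le np\le(2e+1)(1+n'p)$, so that $\beta(n')=O(\sqrt{e/\ell})$. As $N_{t,e}\geq2$, the second claim follows.
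\end{proof}

\section{A lower bound for the number of calls}\label{SecLower}

In this section, we construct the hard output sets. The candidates for $\bx$ are constant on short blocks, and the output words contain all symbols equally often on each block. Thus, the distance from an output word is the same for all candidates.

\begin{lemma}\label{LemBlocks}
Let $b$ be a positive multiple of $q$, and let $G_b=b!/((b/q)!)^q$. Let $k$ be a positive integer such that $m=kb\le n$ and $r=\theta m$ satisfies $e<r\le t$. If $N\le G_b^{\,k}\,V_q(n-m,t-r)$, then
$$K(N)\geq\frac12\exp\left(\frac{2(r-e)^2}{bm}\right).$$
\end{lemma}
\begin{proof}
Divide the first $m$ coordinates into $k$ blocks of length $b$. Let $Y$ consist of the words which contain each symbol exactly $b/q$ times in each block and have weight at most $t-r$ in the last $n-m$ coordinates. Then $|Y|=G_b^{\,k}V_q(n-m,t-r)\geq N$.

Choose $\bv\in\Z_q^m$ uniformly among the words which are constant on each block, and let $\bx=(\bv,\zero)$. Each $\by\in Y$ differs from $\bx$ in exactly $\theta b$ coordinates of each block. Hence, $Y\subseteq B_t(\bx)$. Let $C=\{\bv\}\times C_0$, where $C_0\subseteq\Z_q^{n-m}$ is any fixed $e$-error-correcting code containing $\zero$. Let the decoder report a failure whenever there is no codeword within distance $e$. In particular, a call $(\bu,\bu')$ with $\bu\in\Z_q^m$ fails unless $d(\bu,\bv)\le e$.

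For fixed $\bu$, the distance $d(\bu,\bv)$ is a sum of $k$ independent variables with values in $[0,b]$, and its mean is $r$. By Hoeffding's inequality \cite{Hoeffding},
$$\Pr[d(\bu,\bv)\le e]\le\varepsilon,\qquad\text{where }\varepsilon=\exp\left(-\frac{2(r-e)^2}{kb^2}\right).$$
Fix the random choices of an algorithm making at most $K$ calls, and consider the calls which it makes on input $Y$ if every answer is a failure. These do not depend on $\bv$. With probability at least $1-K\varepsilon$, all of them do fail, and then the algorithm does not succeed. Averaging over its random choices, we find a $\bv$ for which the success probability is at most $K\varepsilon$. Thus, $K(N)\geq1/(2\varepsilon)$.
\end{proof}

We now show that blocks of constant length give almost $N^*$ output words.

\begin{theorem}\label{ThmLower}
Assume \eqref{eqRange}.
\begin{itemize}
\item[(i)] For every $\xi>0$ there is $c=c(q,\delta,\xi)>0$ such that $K(N)\geq c\exp(c\Lambda)$ whenever $N\le N^*\exp(-\xi e)/\sqrt\ell$.
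\item[(ii)] If $q\geq3$, then $K(N_{t,e})\geq c_1\exp(c_1\Lambda)$ for a constant $c_1>0$.
\end{itemize}
\end{theorem}
\begin{proof}
Since $K(N)\geq1$, we may assume in both parts that $\Lambda$ exceeds a large constant. As $\ln(n/\ell)\geq\ln(1/\theta)>0$, we have $\Lambda=O(e)$, so $e$ is large as well.

(i) Here constants may also depend on $\xi$. The words of length $b$ have at most $(b+1)^q$ different compositions, and the uniform composition is the most frequent one. Hence $G_b\geq q^b/(b+1)^q$, and we may fix a multiple $b$ of $q$ with $G_b\geq q^b\exp(-\xi b/12)$. Let
$$\Delta=\min\left\{\frac\ell2,\ e,\ \frac{\xi e}{3\ln(2qn/\ell)}\right\}.$$
Then $\Delta\geq\Delta^2/e=\Theta(\Lambda)$, so we may assume that $\Delta\geq2b$. Choose the largest $k$ for which $r=\theta kb\le e+\Delta$, and let $m=kb$. We have
$$r-e\geq\Delta/2,\qquad t-r\geq\ell/2,\qquad m\le4e,\qquad m<t/\theta<n.$$

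Take $p=(t-r)/(n-m)$. Then $\ell/(2n)\le p<\theta$, and so $L\le\ln(2qn/\ell)$. Consequently, $\kappa(r-e)\le L\Delta\le\xi e/3$. By \eqref{eqVlow} and \eqref{eqNstar},
\begin{align*}
G_b^{\,k}\,V_q(n-m,t-r)&\geq\exp(-\xi e/3)\,q^mA^{n-m}\rho^{r-t}\beta(n-m)\\
&=\exp(-\xi e/3)\,A^n\rho^{-t}\exp(-\kappa r)\,\beta(n-m)\\
&\geq\exp(-2\xi e/3)\,N^*\beta(n-m).
\end{align*}
Since $(n-m)p\le\ell$, we have $\beta(n-m)=\Omega(1/\sqrt\ell)$. For large $e$, the last expression is therefore at least $N$. Lemma~\ref{LemBlocks} gives $K(N)\geq\frac12\exp(\Delta^2/(8be))$, and the claim follows.

(ii) For large $e$, Lemma~\ref{LemGap} shows that $N=N_{t,e}$ satisfies the assumption of (i) with $\xi=g/2$.
\end{proof}

\begin{remark}
The algorithm in Lemma~\ref{LemBlocks} may be told $C_0$, and $C_0$ may be a largest code of its length. The lemma also holds for linear codes if the alphabet is a field and $n-m\geq2e+1$. Take a linear $C_0$, a word $\bc_0\in C_0$ and a linear functional $\varphi$ with $\varphi(\bc_0)=1$. Use $C=\{(\varphi(\bc)\bv,\bc)\mid\bc\in C_0\}$, and translate $\bx$ and $Y$ by $(\zero,\bc_0)$. In a call $(\bu,\bu')$, at most one $\bc\in C_0$ is within distance $e$ of $\bu'$. If there is none or $\varphi(\bc)=0$, then the answer is not $\bx$ and does not depend on $\bv$. Otherwise the call fails unless $d(\varphi(\bc)^{-1}\bu,\bv)\le e$, and the same proof applies.
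\end{remark}

\section{Decoding with a single call}\label{SecSingle}

In this section, we show that with $N^*$ channels a single call succeeds with probability at least $1/2$. The word passed to the decoder has independent coordinates, whose distributions are computed from the symbol frequencies in $Y$.

Fix $\rho$. For $\alpha\in\Z_q$, let $P_\alpha$ be the distribution which gives probability $1/A$ to $\alpha$ and $\rho/A$ to every other symbol. We write $H$ for entropy and $D$ for Kullback--Leibler divergence, both with natural logarithms. For a distribution $Q$ on $\Z_q$, put
\begin{equation}\label{eqD}
D_\alpha=D(Q\|P_\alpha)=L(1-Q(\alpha))-H(Q)+\ln A\geq0,
\end{equation}
and define
$$\lambda=\min_{S\subseteq\Z_q,\ |S|\geq2}\ \frac1{|S|-1}\sum_{\alpha\in S}D_\alpha,\qquad\qquad R(\alpha)=\max\{0,1-D_\alpha/\lambda\}.$$

\begin{lemma}\label{LemRound}
We have $\lambda\geq\kappa$ and $\lambda\geq L-2H(Q)$. Moreover, $R$ is a probability distribution, and $\lambda(1-R(\alpha))\le D_\alpha$ for every $\alpha$.
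\end{lemma}
\begin{proof}
Let $|S|=k\geq2$, and let $G=\prod_{\alpha\in S}P_\alpha^{1/k}$. By Jensen's inequality,
$$\frac1k\sum_{\alpha\in S}D_\alpha=\sum_{y\in\Z_q}Q(y)\ln\frac{Q(y)}{G(y)}\geq-\ln\sum_{y\in\Z_q}G(y)=\frac{k-1}k\,\kappa_k .$$
Hence $\lambda\geq\kappa$ by Lemma~\ref{LemKappa}. By \eqref{eqD}, we also have $\sum_{\alpha\in S}D_\alpha\geq(k-1)L-kH(Q)$, which gives $\lambda\geq L-2H(Q)$.

The sum $\sum_\alpha R(\alpha)$ is the maximum of $\sum_{\alpha\in S}(1-D_\alpha/\lambda)$ over all $S\subseteq\Z_q$. Each of these sums is at most $1$, by \eqref{eqD} if $|S|\le1$ and by the definition of $\lambda$ otherwise. Equality holds for a set attaining $\lambda$. Thus, $R$ is a distribution. The last claim is immediate.
\end{proof}

For a nonempty set $Y$, let $Q_i$ be the distribution of the $i$th symbol of a uniformly random word of $Y$. Let $\lambda_i$ and $R_i$ be obtained from $Q_i$ as above. The next lemma shows that if $Y$ is large, then the frequencies $Q_i$ cannot be far from $P_{x_i}$ in total. The parameter $k$ in it is needed only in Section~\ref{SecTight}.

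\begin{lemma}\label{LemEntropy}
Let $\emptyset\neq Y\subseteq B_j(\bx)$, and let $0\le k<n$ be an integer. Then
$$\left(1-\frac kn\right)\sum_{i=1}^nD(Q_i\|P_{x_i})\le\ln\Gamma,\qquad\text{where }\Gamma=\frac{A^n\rho^{-j}}{|Y|}\min\left\{1,\frac{\beta(k)}{1-\rho}\right\}.$$
\end{lemma}
\begin{proof}
Let $S$ consist of $n-k$ coordinates with the largest divergences. Let $Q_S$ be the distribution of the restriction to $S$ of a random word of $Y$, and let $P_S=\prod_{i\in S}P_{x_i}$. By \eqref{eqVup}, every $\bs\in\Z_q^S$ satisfies
$$Q_S(\bs)\le V_q(k,j-d(\bs,\bx_S))/|Y|\le\Gamma P_S(\bs).$$
Hence $D(Q_S\|P_S)\le\ln\Gamma$. By the subadditivity of entropy, $D(Q_S\|P_S)\geq\sum_{i\in S}D(Q_i\|P_{x_i})$. The claim follows from the choice of $S$.
\end{proof}

For any sequence $R=(R_1,\dots,R_n)$ of distributions on $\Z_q$, draw $\bu$ with independent coordinates $u_i\sim R_i$, and write
$$\mu(R)=\mathbb E\,d(\bu,\bx)=\sum_{i=1}^n(1-R_i(x_i)),\qquad\qquad\suc(R)=\Pr[d(\bu,\bx)\le e].$$
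Jogdeo and Samuels \cite{JS} proved that if the mean of a sum of independent Bernoulli variables is an integer, then it is also a median. Increasing the error probabilities until the mean equals $e$, we see that
\begin{equation}\label{eqMedian}
\mu(R)\le e\quad\text{implies}\quad\suc(R)\geq1/2.
\end{equation}

\begin{theorem}\label{ThmSingle}
Assume \eqref{eqRange}. If $N\geq N^*$, then $K(N)=1$.
\end{theorem}
\begin{proof}
Take $p=p^*$. Lemma~\ref{LemRound} and Lemma~\ref{LemEntropy} with $j=t$ and $k=0$ give
$$\kappa\,\mu(R)\le\sum_{i=1}^nD(Q_i\|P_{x_i})\le\ln\frac{A^n\rho^{-t}}{N^*}=\kappa e.$$
The claim follows from \eqref{eqMedian}.
\end{proof}

Suppose that $e=\Omega(n)$ and $\ell=\Omega(n)$, so that $\Lambda=\Theta(n)$. Theorems~\ref{ThmLower} and \ref{ThmSingle} then give a sharp threshold: one call suffices with $N^*$ channels, whereas for any fixed $\xi>0$ exponentially many calls are needed with $N^*\exp(-\xi n)$ channels. For example, let $q=4$, $e=n/10$ and $t=n/5$. Then $\log_2N^*=(0.8723\ldots)n$, while the estimate in the proof of Lemma~\ref{LemGap}, used with $\rho=0.04$, gives $\log_2N_{t,e}<0.848n$ for large $n$.

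\section{The number of calls for long words}\label{SecLong}

In this section, we consider deterministic algorithms when $n$ is large, which is the setting of \cite{JLL}. We do not assume \eqref{eqRange}. The first lemma shows that guessing one symbol of $\bx$ removes one error from many output words. The counting in its first case is that of \cite[Lemma 12]{JLL}, which follows \cite{ASY}.

\begin{lemma}\label{LemGuess}
Let $|Y|\geq N_{t,e}$. Then $F(Y)$ lies in a ball of radius $e$, or there are a coordinate $i$ and sets $Y_\alpha\subseteq\Z_q^n$, $\alpha\in\Z_q$, such that $|Y_\alpha|\geq|Y|/(2q(e+1))$ and $Y_\alpha\subseteq B_{t-1}(\bx)$ for every $\bx\in F(Y)$ with $x_i=\alpha$.
\end{lemma}
\begin{proof}
We first note that $N_{t,e}>2V_q(n-e-1,\ell-1)$. Indeed, take two centres which differ exactly in the first $2e+1$ coordinates. A word which agrees with one of them in the first $e+1$ coordinates, and is within distance $\ell-1$ of the other in the remaining ones, is within distance $t$ of both.

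Let $z_i$ be a most frequent symbol in the $i$th coordinate of the words of $Y$. Suppose that in every coordinate fewer than $|Y|/(2(e+1))$ words differ from $\bz$. If some $\bx\in F(Y)$ differed from $\bz$ in $e+1$ coordinates, then more than $|Y|/2$ words of $Y$ would agree with $\bz$ in all of them. But $B_t(\bx)$ contains only $V_q(n-e-1,\ell-1)$ such words. Hence $F(Y)\subseteq B_e(\bz)$.

Otherwise there is a coordinate $i$ such that, for every $\alpha$, at least $|Y|/(2(e+1))$ words $\by\in Y$ have $y_i\neq\alpha$. Form $Y_\alpha$ by replacing $y_i$ with $\alpha$ in these words. This map is at most $(q-1)$-to-one, and it removes one error if $x_i=\alpha$.
\end{proof}

The next lemma finds a centre for a set of candidates. It passes to a well-spread subfamily of $Y$, a step familiar from work on sunflowers \cite{ALWZ}.

\begin{lemma}\label{LemCentre}
Let $r,j\geq0$ and $\sigma\geq1$. Let $X\subseteq\Z_q^n$ have diameter at most $\sigma$, and let $Y\subseteq B_{r+j}(\bx)$ for every $\bx\in X$. If $|Y|>(2q\sigma)^{r+1}V_q(n,j-1)$, then $X$ lies in a ball of radius $r$.
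\end{lemma}
\begin{proof}
We may assume that $\zero\in X$. Let $h=2q\sigma$, and let $Y(\bz)$ be the set of words of $Y$ which agree with $\bz$ on $\supp(\bz)$. Among the words of weight at most $r+1$, choose $\bz$ maximizing $h^{w(\bz)}|Y(\bz)|$. The maximum is at least $|Y(\zero)|=|Y|$. If $w(\bz)=r+1$, then $Y(\bz)\subseteq B_{j-1}(\bz)$, contrary to the assumption on $|Y|$. Thus, $w(\bz)\le r$. By maximality, each nonzero symbol occurs in each coordinate outside $\supp(\bz)$ in at most $|Y(\bz)|/h$ words of $Y(\bz)$.

Let $\bx\in X$. Since $w(\bx)\le\sigma$, at least half of the words $\by\in Y(\bz)$ vanish on $\supp(\bx)\setminus\supp(\bz)$. These words satisfy $d(\by,\bx)=d(\by,\bz)+d(\bz,\bx)$. If $d(\bz,\bx)>r$, then they lie in $B_{j-1}(\bz)$, and so $|Y|\le h^r|Y(\bz)|\le2h^rV_q(n,j-1)$, a contradiction. Hence $X\subseteq B_r(\bz)$.
\end{proof}

When applying this lemma, we use the inequality
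\begin{equation}\label{eqRatio}
V_q(n,j)\geq\frac n{2(j+1)}V_q(n,j-1)\qquad(0\le j\le n/2),
\end{equation}
which follows by comparing the sums term by term.

\begin{theorem}\label{ThmLong}
If $n\geq2\ell(4qe)^{e+2}$, then $K_{\det}(N_{t,e})\le q$. If $q\geq5$ and $n$ is large enough in terms of $q$ and $t$, then $K_{\det}(N_{t,e})=q$.
\end{theorem}
\begin{proof}
For the upper bound, we may assume that the second alternative of Lemma~\ref{LemGuess} holds. We have $N_{t,e}>V_q(n,\ell-1)$, because a word within distance $e+1$ of two centres has its whole ball of radius $\ell-1$ within distance $t$ of both. By \eqref{eqRatio},
$$|Y_\alpha|>\frac{V_q(n,\ell-1)}{4qe}\geq(4qe)^{e+1}V_q(n,\ell-2).$$
By Theorem~\ref{ThmLev}, we may apply Lemma~\ref{LemCentre} to $\{\bx\in F(Y)\mid x_i=\alpha\}$ and $Y_\alpha$, with $\sigma=2e$, $r=e$ and $j=\ell-1$. Thus, $q$ balls of radius $e$ cover $F(Y)$.

For the lower bound, the least value of $f(\bs)$ in \eqref{eqLev} is $e+1$, and it is attained by
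$$\nu_e=\binom{2e+1}e\bigl((e+1)(q-2)+2\bigr)$$
words $\bs$. Hence $(N_{t,e}-1)/V_q(n,\ell-1)\to\nu_e$ as $n\to\infty$. For $q\geq5$ we have $\nu_1=6q-6<q^2$ and $\nu_{e+1}/\nu_e\le(4e+6)/(e+1)\le5$. Therefore $\nu_e<q^{e+1}$, and for large $n$ the set $Y=\Z_q^{e+1}\times B_{\ell-1}(\zero)$ has at least $N_{t,e}$ words. Consider the first $q-1$ calls which an algorithm makes on $Y$ if all answers are failures. Choose $\bx\in\Z_q^{e+1}\times\{\zero\}$ differing from all these words in each of the first $e+1$ coordinates. Then $Y\subseteq B_t(\bx)$, and for $C=\{\bx\}$ all $q-1$ calls may fail.
\end{proof}

Lemma~\ref{LemCentre} also applies to list-decodable codes. For binary codes, the list size in the next theorem was bounded in \cite{JLL22} by $2^{\ell-a}M$ and, for long words, by the maximum of $(t+1)M$ and a large function of $e+a$. An extension to larger $q$ was proposed in \cite[Section 7]{JLL}. For $a=0$, $M=1$ and $q\geq3$, the list size is that of \cite[Theorems 10 and 11]{JLL}, and the extremal code below is adapted from there.

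\begin{theorem}\label{ThmList}
Let $0\le a\le\ell-1$, and let $n$ be large enough in terms of $q$ and $t$. If $|Y|\geq V_q(n,\ell-a-1)+1$, then $F(Y)$ is covered by $(\ell-a)(q-1)+1$ balls of radius $e+a$. Hence, if every ball of radius $e+a$ contains at most $M$ words of $C$, then
$$|C\cap F(Y)|\le\bigl((\ell-a)(q-1)+1\bigr)M.$$
For $a\geq1$, any $M\geq1$ and $n$ large enough also in terms of $M$, equality holds for some such $Y$ and some such $e$-error-correcting code.
\end{theorem}
\begin{proof}
Let $k=\ell-a$. The diameter of $F(Y)$ is at most $2t$. By \eqref{eqRatio} and Lemma~\ref{LemCentre} with $r=e+a+1$ and $j=k-1$, we may assume after a translation that $F(Y)\subseteq B_{e+a+1}(\zero)$. Some $\by\in Y$ has weight at least $k$. Choose $S\subseteq\supp(\by)$ with $|S|=k$, and let $\bx\in F(Y)$. If $\bx$ does not vanish on $S$, then it is within distance $e+a$ of one of the $k(q-1)$ words of weight one supported in $S$. Otherwise it is within distance $t-k=e+a$ of the word obtained from $\by$ by writing zeros on $S$. This proves the upper bounds.

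For equality, let $\bv$ run over $\zero$ and the words of weight one supported in the first $k$ coordinates. For each $\bv$, form $M$ codewords by adding $e+a$ ones outside these coordinates, using disjoint positions for all codewords. Codewords with the same $\bv$ are at distance $2(e+a)>2e$. Codewords with different $\bv$ are at distance more than $2(e+a)$, so a ball of radius $e+a$ contains at most $M$ codewords. Finally, let $Y$ consist of $B_{k-1}(\zero)$ and the word with $k$ ones followed by zeros. Then every codeword lies in $F(Y)$.
\end{proof}

\section{A tight bound with Levenshtein's number of channels}\label{SecTight}

In this section, we show that the exponent in Theorem~\ref{ThmLower}(ii) has the right order throughout the range \eqref{eqRange}, and that the binary alphabet is an exception. We begin with a crude bound.

\begin{lemma}\label{LemCrude}
We have $K_{\det}(N_{t,e})\le q^{2e}$.
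\end{lemma}
\begin{proof}
Take $\bx,\bx'\in F(Y)$ at the largest distance, and let $S=\supp(\bx-\bx')$. By Theorem~\ref{ThmLev}, $|S|\le2e$. If $\bz\in F(Y)$ differs from $\bx$ in $j$ coordinates outside $S$, then $2|S|\geq d(\bz,\bx)+d(\bz,\bx')\geq|S|+2j$, so that $j\le e$. It suffices to call the decoder on all words which agree with $\bx$ outside $S$.
\end{proof}

With fewer than $N^*$ channels, the mean $\mu(R)$ may exceed $e$, and we need a lower bound for a tail probability. For a sequence $R$ of distributions, let $\gamma_i=1-\max_\alpha R_i(\alpha)$ and define
$$v(R)=\sum_{i=1}^nR_i(x_i)(1-R_i(x_i)),\qquad W(R)=\sum_{i=1}^n\gamma_i,\qquad\widetilde R_i(\alpha)=(1-\gamma_i)R_i(\alpha)+\frac{\gamma_i}q .$$
Note that $W(R)$ and $\widetilde R$ do not depend on $\bx$.

\begin{lemma}\label{LemTail}
Let $\Delta>0$ and $\mu(R)\le e+\Delta$.
\begin{itemize}
\item[(i)] If $\Delta\le v(R)$, then $\suc(R)\geq\frac14\exp(-\Delta^2/v(R))$.
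\item[(ii)] If $\Delta\le W(R)/(2q)$, then $\max\{\suc(R),\suc(\widetilde R)\}\geq\frac14\exp(-2q\Delta^2/W(R))$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $\pi_i=1-R_i(x_i)$ and $\eta=\Delta/v(R)\le1$. Replace each error probability $\pi_i$ by $\pi_i-\eta\pi_i(1-\pi_i)$. The mean number of errors drops by $\Delta$, so by \eqref{eqMedian} there are now at most $e$ errors with probability at least $1/2$. Under the original law, the likelihood ratio of the new error pattern to the original one has second moment
$$\prod_{i=1}^n\bigl(1+\eta^2\pi_i(1-\pi_i)\bigr)\le\exp(\Delta^2/v(R)).$$
The Cauchy--Schwarz inequality gives $1/4\le\suc(R)\exp(\Delta^2/v(R))$.

(ii) If $v(R)\geq W(R)/(2q)$, we apply (i). Otherwise, since $\gamma_i\le1-R_i(x_i)$,
$$\mu(\widetilde R)=\mu(R)+\sum_{i=1}^n\gamma_i\left(R_i(x_i)-\frac1q\right)\le e+\Delta+v(R)-\frac{W(R)}q\le e,$$
and we apply \eqref{eqMedian}.
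\end{proof}

We are now ready to prove the main result.

\begin{theorem}\label{ThmMain}
For every $q\geq2$ and $\delta>0$ there are $c_1,c_2>0$ such that the following holds whenever $e,\ell\geq1$, $n\geq2e+1$ and $t=e+\ell\le(1-1/q-\delta)n$.
\begin{itemize}
\item[(i)] If $q\geq3$, then $c_1\exp(c_1\Lambda)\le K(N_{t,e})\le c_2\exp(c_2\Lambda)$.
\item[(ii)] If $q=2$, then $K(N_{t,e})\le c_2$.
\end{itemize}
\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{ThmLower}(ii). For the upper bounds, we choose first a large constant $\omega$ and then a large constant $e_0$. A bounded number of calls suffices if $e<e_0$ (Lemma~\ref{LemCrude}), if $\ell=1$ (Lemma~\ref{LemGuess}, calling one word of each $Y_\alpha$), or if $n\geq2\ell(4qe)^{e+2}$ (Theorem~\ref{ThmLong}). Hence, we assume that
$$e\geq e_0,\qquad\ell\geq2,\qquad\ln(n/\ell)=O(e\ln e).$$
Let $n'=n-2e-1$. The binary words $\bs$ of weight $e$ in \eqref{eqLev} give
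\begin{equation}\label{eqLevLow}
N_{t,e}>\binom{2e+1}eV_q(n',\ell-1)\geq\frac{4^e}{e+1}V_q(n',\ell-1).
\end{equation}
Call a coordinate \emph{uncertain} if $H(Q_i)>1/12$. By continuity, there is $\gamma>0$, depending only on $q$, such that $\max_\alpha Q_i(\alpha)\le1-\gamma$ in every uncertain coordinate.

\medskip\noindent\emph{Short words for $q\geq3$.} If $n\le\omega\ell$, then $\ell\geq e/\omega$ and $\Lambda=\Omega(e)$, so Lemma~\ref{LemCrude} gives the claim. Suppose next that $\omega\ell<n\le6e$, and let $Q=(Q_1,\dots,Q_n)$ be the frequencies of $Y$. By \eqref{eqLevLow}, we have $\sum_iH(Q_i)\geq\ln|Y|\geq e\ln2$. The coordinates which are not uncertain contribute at most $e/2$ to this sum. Hence at least $e/(6\ln q)$ coordinates are uncertain, and $W(Q)\geq\gamma e/(6\ln q)$. Moreover, $\mu(Q)\le e+\ell$, since $\mu(Q)$ is the average distance from $\bx$ to $Y$. For large $\omega$ we have $\ell\le6e/\omega\le W(Q)/(2q)$. By Lemma~\ref{LemTail}(ii), drawing from $Q$ or $\widetilde Q$ at random succeeds with probability at least $\frac18\exp(-O(\ell^2/e))$. Finally, $\ell^2/e\le36\Lambda$, because $\ell\ln(n/\ell)\le n\le6e$. Thus, for $q\geq3$ we may assume that $n>\max\{\omega\ell,6e\}$.

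\medskip\noindent\emph{The main estimate.} Take $p=(\ell-1)/n'$. If $q=2$, then $0<\ell-1=t-e-1\le(\frac12-\delta)n'$, so $p\le\frac12-\delta$. If $q\geq3$, then $n'\geq n/2$ and $p\le2\ell/n\le2/\omega$. In both cases $\rho$ is bounded away from $1$. Also $p\geq\ell/(2n)$, so $L=O(e\ln e)$.

We may assume that the second alternative of Lemma~\ref{LemGuess} holds. The algorithm picks $\alpha$ uniformly at random. At the cost of a factor $q$ in the success probability, we assume that $\alpha$ is the correct symbol, so that $Y_\alpha\subseteq B_{t-1}(\bx)$. From now on, $Q_i$, $\lambda_i$ and $R_i$ are computed from $Y_\alpha$, and $\pi_i=1-R_i(x_i)$. By \eqref{eqLevLow} and \eqref{eqVlow},
$$|Y_\alpha|\geq\frac{4^e}{2q(e+1)^2}A^{n'}\rho^{1-\ell}\beta(n').$$
Let $k=\lfloor n/e^2\rfloor$. Then $1+n'p\le2e^2(1+kp)$, and so $\beta(k)/\beta(n')=O(e)$. Lemma~\ref{LemEntropy} with $j=t-1$ gives
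$$\left(1-\frac1{e^2}\right)\sum_{i=1}^nD(Q_i\|P_{x_i})\le\left(L+2\ln\frac A2\right)e+O(\ln e).$$
Since $L=O(e\ln e)$, dividing by $1-1/e^2$ changes the right-hand side by $O(\ln e)$. By Lemma~\ref{LemRound}, we obtain
\begin{equation}\label{eqMain}
\sum_{i=1}^n\lambda_i\pi_i\le\left(L+2\ln\frac A2\right)e+O(\ln e).
\end{equation}
If $\mu(R)\le e$, then we are done by \eqref{eqMedian}. Hence, we assume that $\mu(R)>e$.

\medskip\noindent\emph{The case $q\geq3$.} Here $\rho\le p\le2\ell/n$. For large $\omega$, we therefore have $L\geq\frac12\ln(n/\ell)\geq\frac12\ln\omega$ and $2\ln(A/2)\le-5/4$. For large $e_0$, the right-hand side of \eqref{eqMain} is then at most $(L-1)e$. Let $J$ be the number of uncertain coordinates. As $\lambda_i\geq L-2H(Q_i)$, we get
$$\left(L-\tfrac16\right)\mu(R)-2J\ln q\le(L-1)e\qquad\text{and}\qquad(L-2\ln q)\mu(R)\le Le.$$
Since $\mu(R)>e$, the first inequality gives $J\geq e/(4\ln q)$. For large $\omega$, the second gives $\mu(R)\le e+4e\ln q/L$. We also have $\mu(Q)\le e+\ell$.

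In an uncertain coordinate, \eqref{eqD} shows that each of the $q$ divergences lies between $\gamma L-\ln q\geq\gamma L/2$ and $L+\ln q\le3L/2$. Hence $\lambda_i\le3L$, and $R_i$ gives probability at most $1-\gamma/6$ to each symbol. Thus, both $W(Q)$ and $W(R)$ are at least $\gamma e/(24\ln q)$. Let
$$\Delta=\min\{\ell,\ 4e\ln q/L\}.$$
For large $\omega$, Lemma~\ref{LemTail}(ii) applies with this $\Delta$ to $Q$ or to $R$. Moreover, $\Delta^2/e=O(\Lambda)$. Drawing from one of $Q,\widetilde Q,R,\widetilde R$ at random therefore succeeds with probability at least $\frac1{16}\exp(-O(\Lambda))$. This proves (i).

\medskip\noindent\emph{The case $q=2$.} Now $L+2\ln(A/2)=\kappa=-\ln(4p(1-p))\geq4\delta^2$. In the $i$th coordinate, $\lambda_i=D_0+D_1=\kappa+2(\ln2-H(Q_i))$. Hence \eqref{eqMain} becomes
$$\kappa(\mu(R)-e)+2\sum_{i=1}^n(\ln2-H(Q_i))\pi_i\le O(\ln e),$$
where all terms on the left are nonnegative. In particular, $\mu(R)-e=O(\ln e)$. Call a coordinate \emph{balanced} if $|Q_i(0)-\frac12|\le\delta/2$. The other coordinates have $\ln2-H(Q_i)=\Omega(1)$, so together they contribute $O(\ln e)$ to $\mu(R)$. Since $\mu(R)>e\geq e_0$, at least $e/2$ coordinates are balanced.

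In a balanced coordinate, both $D_0$ and $D_1$ are at least $\delta^2/2$ by Pinsker's inequality, and at least $L/4-\ln2$ by \eqref{eqD}. As $\lambda_i\le L+2\ln2$, it follows that $\pi_i(1-\pi_i)=D_0D_1/\lambda_i^2=\Omega(1)$. Thus $v(R)=\Omega(e)$. For large $e_0$, Lemma~\ref{LemTail}(i) applies with $\Delta=\mu(R)-e$ and gives $\suc(R)=\Omega(1)$. This proves (ii).
\end{proof}

\section{Conclusion}\label{SecConclusion}

We have studied how far the $q^{t(e+2)}$ decoder calls in the algorithm of \cite{JLL} can be reduced.
\begin{itemize}
\item For long words, $q$ calls suffice, and for $q\geq5$ no deterministic algorithm does with fewer (Theorem~\ref{ThmLong}). We have not determined the exact number for $q\le4$.
\item For fixed $q\geq3$ and in the range \eqref{eqRange}, the optimal number of calls with $N_{t,e}$ channels is $\exp(\Theta(\Lambda))$ up to constant factors, while for $q=2$ it is bounded (Theorem~\ref{ThmMain}). The constant in the exponent remains open, as does the behaviour when $t/n$ tends to $1-1/q$.
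\item When, in addition, $e$ and $\ell$ are linear in $n$, a subexponential number of calls requires $N^*\exp(-o(n))$ channels, and $N^*$ channels allow a single call (Theorems~\ref{ThmLower} and \ref{ThmSingle}). For $q\geq3$, this is exponentially more than is needed to determine the transmitted word.
\end{itemize}
These results count calls rather than total running time, and they concern the decoder used in \cite{JLL}, which is only guaranteed to correct $e$ errors. They do not apply to decoders which accept erasures or soft information, such as the one used in \cite{SCKY}. Rather, they show that over a non-binary alphabet some stronger access to the code is necessary if, with Levenshtein's number of channels, the number of calls is to stay polynomial.

\end{document}
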